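\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}

\newcommand{\sS}{\mathcal S}
\newcommand{\sA}{\mathcal A}
\newcommand{\sX}{\mathcal X}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\sW}{\mathcal W}
\newcommand{\sF}{\mathcal F}
\newcommand{\sR}{\mathcal R}
\newcommand{\sD}{\mathcal D}
\newcommand{\fM}{\mathfrak M}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\Vhat}{\widehat V}
\newcommand{\wbar}{\bar\omega}
\newcommand{\eval}{\mathfrak e_{\rm val}}
\newcommand{\erat}{\mathfrak e_{\rm rat}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Bal}{Bal}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
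\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Occupancy Ratios Are Necessary\\ for Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Realizability of the discounted occupancy ratio was recently shown to suffice
for off-policy evaluation, with no value class and no completeness condition.
We prove a converse. Take any family of Markov decision processes and offline
distributions, and any estimator that evaluates a policy to accuracy
$\varepsilon$ from $n$ logged transitions, whatever the bounded reward. We
convert it into an estimator that recovers the occupancy ratio, as a function
of the logged transition, to $L^1$ error $O(\varepsilon)$ from $O(n^2)$
reward-free transitions. The constants are universal, no coverage is assumed,
and the exponent two is optimal. In particular, root-$n$ evaluation is possible
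only if the ratio can be estimated at rate $n^{-1/4}$. For finite processes
with a Doeblin minorization, such as a small probability of restart or
termination, we deduce a characterization: evaluation has polynomial sample
complexity if and only if the ratio is approximately realizable in a bounded
class of polynomial log-cardinality. When the $Q$-function is known to lie in a
symmetric convex class of polynomial entropy, the same characterization holds
with balancing weights in place of the ratio. The main tool is a subsampling
theorem showing that a quadratic sample size protects an arbitrary statistic
against labels chosen after the sample is seen.
\end{abstract}

\section{Introduction}

A basic question in offline reinforcement learning is what must be known about
an environment before a policy can be evaluated from logged transitions. The
usual answers are sufficient conditions. Fitted $Q$-evaluation uses a
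Bellman-complete value class \citep{munos,chenjiang}. Minimax methods use a
value class together with a weight class \citep{liu,uehara}. Coverage and a
realizable value function are not enough by themselves \citep{foster}. Against
this background, \citet{fore} showed that fitted occupancy-ratio evaluation
(\textsc{FORE}) succeeds when a single object, the discounted occupancy ratio,
is realizable.

This leaves open whether the ratio is one convenient thing to model or
something every method depends on. The policy value is a single number, and a
number can be much easier to estimate than the function behind it. Estimators
based on higher-order influence functions are accurate at sample sizes where
the weights are still poorly estimated \citep{robins08}. An estimator may also
use the observed rewards to decide which aspects of the distribution shift
matter, and ignore the rest. One could therefore hope for a structural
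assumption under which evaluation is easy although the ratio is intractable.

We show that no such assumption on the dynamics and the offline distribution
exists. Let $\eval(n)$ be the minimax error for the policy value over an
arbitrary model with unrestricted bounded rewards, and let $\erat(n)$ be the
minimax $L^1$ error for the occupancy ratio over the same model. Up to
universal constants in the errors and sample sizes,
\begin{equation}
\label{eq:intro}
  \erat(n^2)\ \lesssim\ \eval(n)\ \lesssim\ \erat(n)+\sqrt{C/n},
\end{equation}
where $C$ bounds the ratio. The right inequality is importance sampling. The
left inequality is our main result. It involves neither $C$, the horizon, nor
the size of the state space. Any method can thus save at most a square root of
the sample size needed to learn the ratio, and this saving does occur.

The proof treats the value estimator as a black box. We attach artificial
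rewards $\pm1$ to $N$ logged transitions, run the estimator on subsamples of
size $n$, and fit weights that reproduce its answers. The estimator is only
guaranteed to be accurate for each reward function fixed in advance, whereas
the fit needs all $2^N$ labelings of the sample at once. A union bound fails
for every $N$, because the sample supports only $N/n$ independent runs. We show
that uniform accuracy holds anyway once $N$ is of order $n^2$, provided half of
each subsample is replaced by transitions with random labels.

\medskip
\noindent\textbf{Contributions.}
The paper has four main results.
\begin{enumerate}
\item We prove a subsampling theorem for data-dependent labels with quadratic
sample size (Theorem~\ref{thm:sub}).
\item We prove \eqref{eq:intro} for every model (Theorem~\ref{thm:square}) and
show that the exponent is optimal. As a consequence, lower bounds for density
estimation transfer directly to policy evaluation.
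\item For finite MDPs with a Doeblin minorization, we show that approximate
ratio realizability is necessary and sufficient for polynomial sample
complexity (Corollary~\ref{cor:char}). Adding polynomially many reward-free
rollouts of the target policy does not make any further model tractable.
\item In the same setting, we show that assuming a realizable $Q$-function does
not remove the need for weights. A small class of balancing weights must still
exist (Theorem~\ref{thm:value}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Sufficiency of ratio realizability.}
\citet{fore} prove that the KL-projected adjoint Bellman recursion converges
for a convex log-ratio class that contains the truth. \citet{pbv} select among
finitely many ratio candidates by using pairwise log-ratios as critics. The
sufficiency half of our characterization, Proposition~\ref{prop:tour}, is an
$L^1$ version of their tournament that uses the sets of \citet{yatracos}. For
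value classes, sufficiency is minimax weight learning \citep{uehara}. Our
contribution is necessity.

\paragraph{Lower bounds for evaluation.}
\citet{foster} and \citet{jia} construct particular families on which value
realizability and coverage do not permit efficient learning. In causal
inference, \citet{robinsritov} show that uniformly consistent estimation can
fail when neither the propensity score nor the outcome regression is
restricted. \citet{robins09} give minimax rates for H\"older classes, and
\citet{jin} treat neighborhoods of given nuisance estimates. Under covariate
shift, \citet{adil} show that learning the two distributions suffices, and give
a tail lower bound related to our Lemma~\ref{lem:cover}. Each of these lower
bounds concerns a specific model, while Theorem~\ref{thm:square} applies to all
models.

\paragraph{Reductions and subsampling.}
Turning a procedure with a scalar output into a learner is the idea behind
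learning by refutation \citep{vadhan,kothari}. A quadratic loss also appears in
the derandomization of simultaneous-message protocols by \citet{babai}, whose
argument we use to replace fresh auxiliary data by stored copies. Subsampling
against data-dependent labels is studied for dense constraint satisfaction
problems \citep{alon,bernasconi} and for adaptive statistical adversaries
\citep{blmt,blancvaliant}. The theorem of \citet{blancvaliant} covers much more
general adversaries and leaves the subsample unaltered, but it requires $N$ of
order $n^4$. Dilution allows us to reach the optimal order $n^2$.

\section{Setup and Minimax Risks}

\subsection{MDP and target occupancy}

Let $\sS$ and $\sA$ be standard Borel state and action spaces. Write
$\sX=\sS\times\sA$, and let $\sZ=\sX\times\sS$ be the space of transitions
$z=(x,s')$. The target policy $\pi$ and the discount $\gamma\in[0,1)$ are
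known. An \emph{instance} $M=(\nu,P,\mu_0)$ consists of an offline distribution
on $\sX$, a transition kernel, and an initial state distribution. A
\emph{model} $\fM$ is any set of instances.

Let $P_\pi$ be the state--action kernel of $\pi$, let $d_0=\mu_0\otimes\pi$,
and set
\[
  d_{\pi,\gamma}=(1-\gamma)\sum_{t\ge0}\gamma^td_0P_\pi^t,
  \qquad
  \rho=\nu\otimes P .
\]
The occupancy ratio $\omega$ is the density of the $\nu$-absolutely continuous
part of $d_{\pi,\gamma}$. We regard functions on $\sX$ as functions on $\sZ$
and write $\rho(g)=\int g\,\dd\rho$. The singular part of $d_{\pi,\gamma}$ has
mass $1-\rho(\omega)$.

A logged transition $Z\sim\rho$ comes with a reward $Y\in[-1,1]$. The
conditional law of $Y$ given $Z$ is unknown and arbitrary, and its mean is
$r(Z)$. The policy value is
\[
  V(r)=\int r\,\dd(d_{\pi,\gamma}\otimes P).
\]
We write $\rho_r$ for the law of $(Z,Y)$ when $Y\in\{-1,1\}$ has conditional
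mean $r(Z)$. Under $\rho_0$ the label is an independent fair sign.

\subsection{Value estimation and ratio estimation}

A data set of size $n$ consists of $n$ independent pairs $(Z_i,Y_i)$ and an
independent list $U$ of $n$ draws from $\mu_0$. An
\emph{$(n,\varepsilon)$-evaluator} for $\fM$, where $\varepsilon>0$, is a
possibly randomized estimator $\Vhat$ such that
\[
  \PP\{|\Vhat-V(r)|\le\varepsilon\}\ge3/4
\]
for every $M\in\fM$ and every reward law. Let $\eval(n)$ be the infimum of the
$\varepsilon$ for which one exists. We say that the evaluator uses \emph{$b$
bits of side information} if $U$ also contains a variable with at most $2^b$
values. The law of $U$ may then depend on $M$ in any way, but $U$ remains
independent of the logged pairs and its law does not depend on the rewards.

We measure the error of a weight function $g$ on $\sZ$ by
\[
  \ell_M(g)
  =\|g-\omega\|_{L^1(\rho)}+1-\rho(\omega)
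  =\sup_{|r|\le1}|\rho(gr)-V(r)| .
\]
A \emph{ratio estimator} sees $N$ transitions and $N$ initial states, but no
rewards, and returns $\widehat g:\sZ\to[0,\infty)$. Let $\erat(N)$ be the
infimum of the $\eta$ for which some ratio estimator has
$\ell_M(\widehat g)\le\eta$ with probability at least $3/4$ for every
$M\in\fM$. The estimate $\widehat g(x,s')$ of $\omega(x)$ may use the logged
successor $s'$ as a feature, which is enough for reweighting.
Section~\ref{sec:char} gives a condition under which $s'$ can be dropped.

We do not assume coverage, because the existence of an evaluator implies as
much of it as we need.

\begin{lemma}[Evaluation implies coverage]
\label{lem:cover}
Suppose $\fM$ has an $(n,\varepsilon)$-evaluator, possibly with side
information. Then, for every $M\in\fM$, the truncated ratio
$\wbar=\omega\wedge4n\varepsilon$ satisfies
\[
  \rho(\wbar^2)\le16n\varepsilon^2,
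  \qquad
  \ell_M(\wbar)=1-\rho(\wbar)\le4\varepsilon .
\]
\end{lemma}

\section{From Value Estimation to Ratio Estimation}

\subsection{Diluted subsampling}

Let $B:(\sZ\times\{-1,1\})^n\to[0,1]$ be measurable and symmetric in its $n$
arguments. In our application, $B$ is the probability that the evaluator makes
a large error. Define the \emph{dilution} of $B$ by
\[
  \widetilde B(v_1,\ldots,v_n)=\E B(\widetilde v_1,\ldots,\widetilde v_n),
\]
where, independently for each $j$, $\widetilde v_j$ equals $v_j$ with
probability $1/2$ and is otherwise a fresh draw from $\rho_0$. For independent
$Z_1,\ldots,Z_N\sim\rho$ and $y\in\{-1,1\}^N$, put
\[
  H_N(y)=\binom Nn^{-1}\sum_{I\subseteq[N],\,|I|=n}
  \widetilde B\bigl((Z_i,y_i)_{i\in I}\bigr).
\]

\begin{theorem}[Diluted subsampling]
\label{thm:sub}
For every probability measure $\rho$, every such $B$, and every $N\ge n^2$,
\[
  \E\max_{y\in\{-1,1\}^N}H_N(y)
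  \le
  \sup_{|r|\le1}\int B\,\dd\rho_r^{\,n}+\frac{16n}{\sqrt N}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Call the left side $a_N$. Its limit superior is at most the supremum on the
right, so it suffices to bound $a_N-a_{N+1}$. Take an optimal labeling of $N$
points, add a new point, and give it the better label. The loss is about $n/N$
times the gap between the average contribution of an old point and that of a
new one. These contributions are averages of functions that each depend on only
$n-1$ labels. Dilution makes every such function have variance $O(1/n)$, since
the point of interest is hidden among about $n/2$ fresh ones. A maximum over
$2^{O(n)}$ functions of this variance gives a gap of order $N^{-1/2}$. Hence
$a_N-a_{N+1}\lesssim nN^{-3/2}$, and the sum of these terms is of order
$n/\sqrt N$.
\end{proof}

\subsection{Ratio extraction algorithm}

Call an evaluator \emph{regular} if it fails with probability at most $1/100$
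and the law of its output does not depend on the order of the logged pairs. Any
$(n,\varepsilon)$-evaluator yields a regular $(37n,\varepsilon)$-evaluator.
Shuffle the pairs, run it on $37$ disjoint groups with independent copies of
$U$, and return the median. By Hoeffding's inequality the failure probability
is at most $e^{-37/8}<1/100$.

Algorithm~\ref{alg:extract} runs a regular evaluator on diluted subsamples. It
takes the fresh transitions from a stored collection, since $\rho$ is unknown.
The laws $\PP_y$ are computed exactly, so the output is a deterministic
function of the data.

\begin{algorithm}[!htb]
\caption{Ratio extraction from a value estimator}
\label{alg:extract}
\begin{algorithmic}[1]
\Require A regular $(n,\varepsilon)$-evaluator $\Vhat$; sizes $N=3400^2n^2$ and
$m=N/n$; reward-free data $\sD$ consisting of transitions $Z_1,\ldots,Z_{N-1}$
and blocks $(\xi_{k1},\ldots,\xi_{kn},U_k)$, $k\in[m]$, each with $n$ further
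transitions and a copy of $U$; a query $z\in\sZ$
\State Set $Z_N=z$
\For{$y\in\{-1,1\}^N$}
  \State Let $\PP_y$ be the law of the following experiment. Draw $k\in[m]$ and
  distinct $i_1,\ldots,i_n\in[N]$ uniformly. Independently for each $j$, let
  $v_j=(Z_{i_j},y_{i_j})$ with probability $1/2$, and otherwise let $v_j$ be
  $\xi_{kj}$ with a fair sign. Compute $\Vhat(v_1,\ldots,v_n,U_k)$.
  \State Let $\med(y)$ be the smallest median of $\Vhat$ under $\PP_y$
\EndFor
\State Let $u$ be the minimizer over $[0,4n\varepsilon]^N$, with least
Euclidean norm, of
\[
  \max_{y\in\{-1,1\}^N}\Bigl|\med(y)-\frac1{2N}\sum_{i=1}^Nu_iy_i\Bigr|
\]
\Ensure $\widehat g(z)=u_N$
\end{algorithmic}
\end{algorithm}

\section{Ratio-approximation Guarantees}

\subsection{The square law}

\begin{theorem}[Square law]
\label{thm:square}
There are universal constants $K$ and $C_0$ such that, for every model $\fM$
and every $n$,
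\begin{equation}
\label{eq:square}
  \erat(Kn^2)\le C_0\,\eval(n).
\end{equation}
More precisely, an $(n,\varepsilon)$-evaluator yields a deterministic ratio
estimator with values in $[0,148n\varepsilon]$ such that
$\ell_M(\widehat g)\le C_0\varepsilon$ with probability at least $3/4$ for
every $M\in\fM$. It uses at most $Kn^2$ transitions and $Kn$ independent copies
of $U$, and this statement allows side information. Conversely, if
$\omega\le C$ for all $M\in\fM$, then
\begin{equation}
\label{eq:is}
  \eval(6n)\le\erat(n)+7\sqrt{C/n}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
For each fixed reward function, the evaluator agrees to within $O(\varepsilon)$
with the importance sampling estimate that uses the unknown weights $\wbar$.
Theorem~\ref{thm:sub}, applied to the probability of disagreement, extends this
to all labelings at once. Therefore $\med(y)$ is within $O(\varepsilon)$ of
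$(2N)^{-1}\sum_i\wbar(Z_i)y_i$ for every $y$, which determines the weights on
the sample in $L^1$. Exchangeability transfers the bound to the query point.
\end{proof}

\begin{corollary}[Necessary nuisance rates]
\label{cor:rate}
If $\eval(n)=O(n^{-a})$ for some $a>0$, then $\erat(n)=O(n^{-a/2})$. In
particular, root-$n$ evaluation over $\fM$ requires $\erat(n)=O(n^{-1/4})$.
\end{corollary}

\noindent This follows from \eqref{eq:square} because $\erat$ is
nonincreasing. Nuisance rates faster than $n^{-1/4}$ are the familiar
sufficient condition for doubly robust inference \citep{kallusuehara}. With
unrestricted rewards, the $L^1$ rate $n^{-1/4}$ for the ratio is necessary for
any root-$n$ estimator.

\subsection{Lower bounds and sharpness}

Lower bounds for scalar functionals usually require mixtures built for the
problem at hand. Theorem~\ref{thm:square} reduces them to a packing argument.
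In this subsection there is a single action and a fixed $\nu$. For a
$\nu$-density $w$, let $M_w$ be the instance with
$\mu_0=P(\cdot\mid x)=w\nu$ for all $x$. Its occupancy ratio is $w$.

\begin{corollary}[Entropy lower bound]
\label{cor:entropy}
Let $\sW_0$ be a finite set of $\nu$-densities with values in $[1/2,2]$, at
pairwise distance at least $\eta$ in $L^1(\nu)$ and at most $\delta$ in
$L^2(\nu)$. Suppose $M_w\in\fM$ for all $w\in\sW_0$. If
$\log|\sW_0|\ge8N\delta^2+2$, then $\erat(N)\ge\eta/4$. If this condition holds
with $N=Kn^2$, then $\eval(n)\ge\eta/(4C_0)$.
\end{corollary}

\begin{proposition}[The exponent two is optimal]
\label{prop:sharp}
Let $\nu$ be uniform on $[0,1]$ and $0<\alpha\le1/2$. Let $\fM$ consist of the
instances $M_w$ with $1/2\le w\le2$ and $|w(x)-w(x')|\le|x-x'|^\alpha$. Then
\[
  \eval(n)\asymp n^{-2\alpha/(2\alpha+1)},
  \qquad
  \erat(N)\asymp N^{-\alpha/(2\alpha+1)} .
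\]
\end{proposition}

\noindent Hence $Kn^2$ in \eqref{eq:square} cannot be replaced by $o(n^2)$.
The case $\alpha=1/2$ shows that the rate $n^{-1/4}$ is also sharp. The first
exponent is the one found by \citet{robins09} for missing-data models, with the
outcome smoothness set to zero. The square law shows that the advantage of
functional estimation over H\"older classes is the largest possible over any
class.

\section{Applications to Realizability}

In this section $\sS$ and $\sA$ are finite and $|\sZ|\ge2$. The spaces may be
exponentially large, as only $\log|\sZ|$ enters the bounds.

\subsection{A necessary and sufficient condition}
\label{sec:char}

To pass from functions of a transition to functions of a state--action pair, we
use the following condition.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*]
\item \label{ass:doeblin}
\textit{Minorization.} There is $\kappa\in(0,1]$ such that every $M\in\fM$ has
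a probability measure $\lambda_M$ on $\sS$ with
$P(\cdot\mid x)\ge\kappa\lambda_M$ for all $x$.
\end{enumerate}
The measure $\lambda_M$ need not be known. The condition holds if, at each
step, the process restarts or enters a terminal state with probability at least
$\kappa$.

\begin{theorem}[Ratio realizability is necessary]
\label{thm:nec}
Suppose $\fM$ has an $(n,\varepsilon)$-evaluator with $b$ bits of side
information. Then there is a class $\mathcal G$ of functions
$\sZ\to[0,148n\varepsilon]$ with
\[
  \log|\mathcal G|\le3K(n^2\log|\sZ|+nb),
  \qquad
  \sup_{M\in\fM}\min_{g\in\mathcal G}\ell_M(g)\le C_0\varepsilon .
\]
Under Condition~\ref{ass:doeblin}, there is a class $\sW$ of functions on $\sX$,
with the same bounds on range and cardinality, such that
$\sup_{M\in\fM}\min_{w\in\sW}\ell_M(w)\le C_0\varepsilon/\kappa$.
\end{theorem}

The class $\sW$ need not be log-convex, and it approximates the ratio only in
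$L^1$. We therefore need a form of sufficiency with these hypotheses. Write
$\pi f(s)=\sum_af(s,a)\pi(a\mid s)$ and define the occupancy-balance residual
\begin{equation}
\label{eq:bal}
\begin{aligned}
  \Bal(w,f)
  &=\E_\rho\bigl[w(X)\{f(X)-\gamma\pi f(S')\}\bigr]-(1-\gamma)\E_{\mu_0}\pi f\\
  &=\int(f-\gamma P_\pi f)\,\dd(w\nu-d_{\pi,\gamma}).
\end{aligned}
\end{equation}
Let $\widehat\Bal$ be its sample analogue from $N$ transitions and $N$ initial
states.

\begin{proposition}[Ratio realizability is sufficient]
\label{prop:tour}
Let $\sW$ be a finite class of functions $\sX\to[0,\tau]$ with $\tau\ge1$. Let
$\widehat w\in\sW$ minimize
$\max_{w',w''\in\sW}|\widehat\Bal(w,\sign(w'-w''))|$. With probability at least
$9/10$,
\[
  \ell_M(\widehat w)\le\frac1{1-\gamma}
  \left\{5\min_{w\in\sW}\ell_M(w)
  +6\tau\sqrt{\frac{2\log(20|\sW|^3)}{N}}\right\}.
\]
\end{proposition}

Now consider a sequence of models $\fM_t$ satisfying
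Condition~\ref{ass:doeblin}, with $\log|\sZ|$, $(1-\gamma)^{-1}$, and
$\kappa^{-1}$ bounded by a polynomial in $t$. Below, \emph{polynomial} means
bounded by a fixed polynomial in $t$ and $1/\varepsilon$, for all $t$ and all
$\varepsilon\in(0,1)$.

\begin{corollary}[Characterization of tractable evaluation]
\label{cor:char}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\fM_t$ has an $(n,\varepsilon)$-evaluator with $n$ polynomial.
\item $\fM_t$ has an $(n,\varepsilon)$-evaluator with $b$ bits of side
information, with $n$ and $b$ polynomial.
\item There is a class $\sW$ of nonnegative functions on $\sX$, with polynomial
envelope and polynomial $\log|\sW|$, such that
$\min_{w\in\sW}\ell_M(w)\le\varepsilon$ for all $M\in\fM_t$.
\item A ratio estimator with polynomial sample size returns a function of $x$
with polynomial envelope and error at most $\varepsilon$, with probability at
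least $3/4$.
\end{enumerate}
\end{corollary}

\paragraph{Side information.}
Statement (b) allows any reward-free experiment of polynomial length that is
run independently of the log. Examples are rollouts of the target policy and
adaptive queries to a simulator. Such experiments cannot make an intractable
model tractable. One can enumerate their possible outcomes, extract a candidate
ratio from each, and let the logged transitions choose among the candidates.

\paragraph{The role of minorization.}
Condition~\ref{ass:doeblin} cannot be deleted. Take one action, $\gamma=1/2$,
and states $[k]\cup\{+,-\}$ with $k$ even. For $\theta\in\{-1,1\}^k$ with sum
zero, let $\mu_0(x)=(1+\theta_x/2)/k$ on $[k]$. State $x$ moves to the absorbing
state given by the sign of $\theta_x$. Let
$\nu=\frac12\mathrm{Unif}[k]+\frac38\delta_++\frac18\delta_-$. The ratio is
$1+\theta_x/2$ on $[k]$ and $1$ elsewhere. It can be read from the successor,
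so $O(\varepsilon^{-2})$ samples suffice for evaluation. Yet $e^{\Omega(k)}$ of
these ratios are pairwise $1/8$ apart in $L^1(\nu)$. With $k=2^t$, statement
(a) holds and (c) fails.

\subsection{Balancing weights under value realizability}

Unrestricted rewards allow every bounded $Q$-function. We now restrict the
rewards by assuming value realizability. Let $Q_r$ be the $Q$-function of $\pi$
for mean reward $r$. Let $\sF\subset\mathbb R^{\sX}$ be compact and convex, with
$\sF=-\sF$ and $\|f\|_\infty\le(1-\gamma)^{-1}$ for $f\in\sF$. Norm balls of
linear and kernel classes are examples.

\begin{theorem}[Balancing weights are necessary]
\label{thm:value}
Assume Condition~\ref{ass:doeblin}. Suppose an estimator based on a data set of
size $n$ has root mean squared error at most $\varepsilon>0$ for every
$M\in\fM$ and every reward law with $Q_r\in\sF$. Then there is a class $\sW$ of
functions $\sX\to[-n,n]$ with $\log|\sW|\le4n^2\log|\sZ|$ and
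\[
  \sup_{M\in\fM}\ \min_{w\in\sW}\ \max_{f\in\sF}|\Bal(w,f)|
  \le\frac{60\,\varepsilon}{\kappa(1-\gamma)} .
\]
\end{theorem}

\begin{corollary}[Characterization under value realizability]
\label{cor:value}
In the setting of Corollary~\ref{cor:char}, let $\sF_t$ be value classes as
above whose sup-norm $\varepsilon$-covering numbers have polynomial logarithm.
Evaluation under the assumption $Q_r\in\sF_t$ has polynomial sample complexity
if and only if there are classes $\sW$, with polynomial envelope and polynomial
$\log|\sW|$, such that
$\min_{w\in\sW}\max_{f\in\sF_t}|\Bal(w,f)|\le\varepsilon$ for all $M\in\fM_t$.
In that case minimax weight learning over $\sW$ has polynomial sample
complexity.
\end{corollary}

\noindent Thus the weight class of minimax methods, which looks like an extra
assumption, exists whenever any method succeeds in this setting.

\section{Conclusion}

With unrestricted rewards, estimating a policy value and estimating the
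occupancy ratio have sample complexities that differ by at most a square, apart
from the cost of reweighting. For finite MDPs with minorization, the
realizability condition identified by \citet{fore} is, in its approximate form,
exactly the condition for polynomial sample complexity. A convex value class
weakens the requirement from matching the ratio to balancing that class.

\medskip
\noindent\textbf{Limitations.}
The results are statistical. Algorithm~\ref{alg:extract} takes exponential
time, and we have not optimized its constants. The sufficiency direction uses a
tournament; we do not show that \textsc{FORE} itself tolerates approximation
error measured in $L^1$. Necessity uses that rewards are unknown and may depend
on the successor state. Finally, the logged transitions are independent. When
rewards are observed along whole trajectories, products of action ratios can
replace the occupancy ratio at short horizons, so a characterization for that
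setting must take a different form.

\appendix

\bigskip
\noindent Appendix~\ref{app:tools} states the standard tools we use.
Appendix~\ref{app:sub} proves the subsampling theorem,
Appendix~\ref{app:square} proves the square law and its sharpness, and
Appendix~\ref{app:real} proves the results on realizability.

\section{Technical tools}
\label{app:tools}

\paragraph{Contraction.}
Let $\sigma_i$ be independent fair signs. For finite $T\subset\mathbb R^N$,
$\E\max_{t\in T}\sum_i\sigma_i|t_i|\le\E\max_{t\in T}\sum_i\sigma_it_i$
\citep[Section~4.2]{ledoux}. Since $\max(p,q)=(p+q)/2+|p-q|/2$, it follows
that, for real arrays $t^{\pm1}_{i,s}$ with $s$ in a finite set,
\begin{equation}
\label{eq:contract}
  \E\max_s\sum_i\sigma_i\max_{a=\pm1}t^a_{i,s}
  \le\sum_{a=\pm1}\E\max_s\sum_i\sigma_it^a_{i,s}.
\end{equation}

\paragraph{Finite maxima.}
If $\lambda>0$ and $\log\E e^{\lambda W_j}\le c$ for $j\in[k]$, then Jensen's
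inequality gives
\begin{equation}
\label{eq:max}
  \E\max_jW_j\le(\log k+c)/\lambda .
\end{equation}
If each $W_j$ is a centered average of $m$ independent $[0,1]$-valued
variables, Hoeffding's lemma turns this into $\sqrt{\log k/(2m)}$.

\paragraph{Packing and testing.}
The Varshamov--Gilbert bound gives at least $e^{k/8}$ points of $\{-1,1\}^k$ at
pairwise Hamming distance at least $k/4$. Fano's inequality states that any
test among $k$ laws with pairwise KL divergence at most $c$ errs, under one of
them, with probability at least $1-(c+\log2)/\log k$.

\section{Proof of the subsampling theorem}
\label{app:sub}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Write $a_N=\E\max_yH_N(y)$ and $\beta=\sup_r\int B\,\dd\rho_r^{\,n}$.

\emph{Step 1: each argument has small influence.}
For a labeled point $u$ and an $(n-1)$-tuple $v$ of labeled points, define
\[
  D(u;v)=\widetilde B(u,v)-\int\widetilde B(u',v)\,\rho_0(\dd u').
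\]
We claim that, for every $v$ and each $a\in\{-1,1\}$,
\begin{equation}
\label{eq:infl}
  |D|\le\frac12,
  \qquad
  \int D((z,a);v)^2\,\rho(\dd z)\le\frac1{4n}.
\end{equation}
Let $T$ be the set of positions of $v$ replaced in the dilution, and put
$b_T(u)=\E\{B(u,\widetilde v)\mid T\}$. Since $u$ is kept with probability
$1/2$,
\[
  D(u;v)=\tfrac12\,\E_T\{b_T(u)-\rho_0(b_T)\},
\]
which gives the first bound. Now fix $T$ and draw $u\sim\rho_0$. Then
$B(u,\widetilde v)$ is a symmetric function of $|T|+1$ independent draws from
$\rho_0$, with variance at most $1/4$. Its orthogonal projections onto the
centered functions of each single draw are mutually orthogonal and have equal
norms. Hence $\operatorname{Var}_{\rho_0}(b_T)\le1/\{4(|T|+1)\}$. As $|T|$ is
binomial with parameters $n-1$ and $1/2$, we have $\E(|T|+1)^{-1}\le2/n$.
Jensen's inequality gives $\int D(u;v)^2\rho_0(\dd u)\le1/(8n)$. Each label has
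probability $1/2$ under $\rho_0$, so \eqref{eq:infl} follows.

\emph{Step 2: adding one point.}
Fix $N\ge n^2$ and put $N'=N-n+1$. Let $y$ maximize $H_N$, with ties broken by
a fixed rule, and set $v_i=(Z_i,y_i)$. Write $\Av_J$ for the average over
$(n-1)$-subsets $J$ of $[N]$, and define
\begin{gather*}
  c=\Av_J\int\widetilde B(u,v_J)\,\rho_0(\dd u),
  \qquad
  \psi(z)=\max_{a=\pm1}\Av_JD((z,a);v_J),\\
  \psi_i(z)=\max_{a=\pm1}\Av_J\1\{i\notin J\}D((z,a);v_J).
\end{gather*}
A uniform $n$-subset is obtained by drawing $J$ and then one of the $N'$
indices outside $J$. Therefore
\[
  H_N(y)=c+\frac1{N'}\sum_{i=1}^N\Av_J\1\{i\notin J\}D(v_i;v_J)
  \le c+\frac1{N'}\sum_{i=1}^N\psi_i(Z_i).
\]
A uniform $n$-subset of $[N+1]$ contains $N+1$ with probability $p=n/(N+1)$.
Keeping $y$ and giving $Z_{N+1}$ the better label shows that
\[
  \max H_{N+1}\ge(1-p)H_N(y)+p\{c+\psi(Z_{N+1})\}.
\]
A given index lies in $J$ with probability $(n-1)/N$, so
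$\psi_i\le\psi+(n-1)/(2N)$. Together with $|\psi|\le1/2$, this gives
$\sum_i\psi_i\le N'\psi+n$. The point $Z_{N+1}$ is independent of $\psi$ and of
the $\psi_i$. Combining these facts and taking expectations,
\begin{equation}
\label{eq:step}
  a_N-a_{N+1}\le\frac p{N'}(\Delta+n),
  \qquad
  \Delta=\E\sum_{i=1}^N\{\psi_i(Z_i)-\rho(\psi_i)\}.
\end{equation}

\emph{Step 3: symmetrization.}
Draw $2N$ independent points $Z_i^{+1},Z_i^{-1}$ from $\rho$ and independent
fair signs $\sigma_i$, and realize the sample as $Z_i=Z_i^{\sigma_i}$. The
unused points $Z_i^{-\sigma_i}$ have law $\rho$ and are independent of the
sample. Hence
\[
  \Delta=\E\sum_i\sigma_i\{\psi_i(Z_i^{+1})-\psi_i(Z_i^{-1})\}.
\]
The functions $\psi_i$ depend on $\sigma$, and we remove this dependence by
enlarging the maximum. A \emph{selection} $s=(s_1,\ldots,s_N)$ chooses, for each
$j$, one of the points $Z_j^{\pm1}$ and one of the two labels. Let $v_j(s)$ be
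the resulting labeled point, and put
\[
  t^{a,e}_{i,s}=\Av_J\1\{i\notin J\}D\bigl((Z_i^e,a);v_J(s)\bigr),
  \qquad a,e\in\{-1,1\}.
\]
These arrays do not depend on $\sigma$. For the selection $s_j=(\sigma_j,y_j)$
we have $\psi_i(Z_i^e)=\max_at^{a,e}_{i,s}$. Since $-\sigma$ has the same law
as $\sigma$, inequality \eqref{eq:contract} gives
\begin{align*}
  \Delta
  &\le\sum_e\E\max_s\sum_i\sigma_i\max_at^{a,e}_{i,s}
  \le\sum_{a,e}\E\max_s\sum_i\sigma_it^{a,e}_{i,s}\\
  &\le\sum_{a,e}\Av_J\,\E\max_{s_J}\sum_{i\notin J}
  \sigma_iD\bigl((Z_i^e,a);v_J(s)\bigr).
\end{align*}
Fix $a,e,J$ and condition on the pairs indexed by $J$. The last maximum is over
$4^{n-1}$ sums. By \eqref{eq:infl}, each sum has at most $N$ independent
centered terms, bounded by $1/2$ and with variance at most $1/(4n)$. Because
$\exp(x)\le1+x+x^2$ for $|x|\le1$, its log moment generating function is at most
$\lambda^2N/(4n)$ for $0<\lambda\le2$. Apply \eqref{eq:max} with
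$\lambda=2n/\sqrt N\le2$. The expected maximum is at most
$(\log2+1/2)\sqrt N\le1.2\sqrt N$. Thus $\Delta\le4.8\sqrt N$.

Since $n\le\sqrt N$ and $4(n-1)\le n^2\le N$, we have $\Delta+n\le5.8\sqrt N$
and $N'\ge3N/4$. Substituting in \eqref{eq:step},
\begin{equation}
\label{eq:tele}
  a_N-a_{N+1}\le\frac{8n}{(N+1)\sqrt N}
  \le16n\left(\frac1{\sqrt N}-\frac1{\sqrt{N+1}}\right).
\end{equation}

\emph{Step 4: the limit.}
By \eqref{eq:tele}, it remains to show that $\limsup_Na_N\le\beta$. Fix
$\eta>0$. For each of the $2^n$ label patterns, view $\widetilde B$ as a
function on $\sZ^n$. Given a finite measurable partition of $\sZ$, let $B'$ be
its conditional expectation under $\rho^n$ given the cells of the $n$ points,
and set $B'=0$ if one of these cells is null. Linear combinations of indicators
of rectangles are dense in $L^1(\rho^n)$. We can therefore choose the partition
so that the $L^1(\rho^n)$ distances between $\widetilde B$ and $B'$, summed
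over the patterns, are at most $\eta$. Replacing $\widetilde B$ by $B'$ then
changes $a_N$, and each integral against $\rho_r^{\,n}$, by at most $\eta$.

Given the sample and any labeling $y$, let $r$ equal the average label on each
occupied cell and zero elsewhere. Sampling $n$ indices with replacement instead
of without changes the average of $B'$ by at most $n^2/N$. With replacement,
the cells and labels are independent draws with the empirical cell frequencies
and with mean label $r$. The average of $B'$ is therefore at most
$\int B'\,\dd\rho_r^{\,n}+n^2/N+n\zeta_N$, where $\zeta_N$ is the total
variation distance between the empirical and true cell frequencies. The
quantity $\zeta_N$ does not depend on $y$, and $\E\zeta_N\to0$. Finally,
$\int\widetilde B\,\dd\rho_r^{\,n}=\int B\,\dd\rho_{r/2}^{\,n}\le\beta$. Hence
$\limsup_Na_N\le\beta+2\eta$, and $\eta$ was arbitrary.
\end{proof}

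\section{Proofs for the square law}
\label{app:square}

\subsection{Coverage}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We first show that
\begin{equation}
\label{eq:lecam}
  |r|\le1\ \text{ and }\ \rho(r^2)\le\frac1{4n}
  \quad\Longrightarrow\quad V(r)\le2\varepsilon .
\end{equation}
The law of $U$ does not depend on the rewards, so the KL divergence between the
data laws under $\rho_r$ and $\rho_0$ is at most $n\rho(r^2)\le1/4$. By
Pinsker's inequality their total variation distance is less than $1/2$. If
$V(r)>2\varepsilon$, the event $|\Vhat|\le\varepsilon$ would have probability
at most $1/4$ under the first law and at least $3/4$ under the second. This
proves \eqref{eq:lecam}.

Put $\tau=4n\varepsilon$. Let $h=1$ on a $\nu$-null set carrying the singular
part of $d_{\pi,\gamma}$, and let $h=\wbar/\tau$ elsewhere. With $q=\rho(h^2)$,
and using $\wbar=\tau$ where $\omega>\wbar$,
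\[
  V(h)=\rho(\omega\wbar)/\tau+1-\rho(\omega)=\tau q+1-\rho(\wbar).
\]
If $q>1/n$, then $r=h/(2\sqrt{nq})$ has $\rho(r^2)=1/(4n)$ and
$V(r)\ge\tau\sqrt q/(2\sqrt n)>2\varepsilon$, contradicting \eqref{eq:lecam}.
So $q\le1/n$ and $\rho(\wbar^2)=\tau^2q\le16n\varepsilon^2$. Applying
\eqref{eq:lecam} to $h/2$ gives $1-\rho(\wbar)\le V(h)\le4\varepsilon$.
\end{proof}

\subsection{Analysis of ratio extraction}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
We analyze Algorithm~\ref{alg:extract} for a regular
$(n,\varepsilon)$-evaluator and a fixed $M\in\fM$. Let $\wbar$ be as in
Lemma~\ref{lem:cover}, and draw the query $Z_N$ from $\rho$ independently of
$\sD$.

\emph{Step 1: agreement with importance sampling.}
For $v=((z_j,y_j))_{j\le n}$, define
\[
  L(v)=\frac1n\sum_{j=1}^n\wbar(z_j)y_j,
  \qquad
  B(v)=\PP\{|\Vhat(v,U)-L(v)|>45\varepsilon\},
\]
where the probability is over $U$ and the internal randomness of $\Vhat$.
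Regularity makes $B$ symmetric. Under $\rho_r^{\,n}$, Lemma~\ref{lem:cover}
shows that $L$ has mean within $4\varepsilon$ of $V(r)$ and variance at most
$16\varepsilon^2$. By Chebyshev's inequality, $|L-V(r)|\le44\varepsilon$ with
probability at least $0.99$. Hence $\int B\,\dd\rho_r^{\,n}\le0.02$ for every
$r$.

\emph{Step 2: all labelings at once.}
Let $\Gamma=\max_y\PP_y\{|\Vhat-L|>45\varepsilon\}$. Fix $Z_1,\ldots,Z_N$, the
indices $i_1,\ldots,i_n$, and their $n$ labels. The conditional probability of
this event is an average over the $m$ blocks of independent $[0,1]$-valued
variables with mean $\widetilde B((Z_{i_j},y_{i_j})_j)$. By \eqref{eq:max}, its
largest excess over that mean among the $2^n$ label patterns has expectation at
most $\sqrt{n\log2/(2m)}\le1/3400$. Averaging over the indices and applying
Theorem~\ref{thm:sub},
\[
  \E\Gamma\le\E\max_yH_N(y)+\frac1{3400}\le0.02+\frac{17}{3400}=0.025 .
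\]
Define also
\[
  \Lambda=\frac1{32n\varepsilon^2}
  \left\{\frac1N\sum_{i}\wbar(Z_i)^2
  +\frac1{mn}\sum_{k,j}\wbar(\xi_{kj})^2\right\},
\]
so that $\E\Lambda\le1$. Let $G$ be the event $\{\Gamma\le1/3,\ \Lambda\le21\}$.

\emph{Step 3: recovery on the sample.}
Under $\PP_y$, each of the $n$ summands of $L$ has mean
$T(y)=(2N)^{-1}\sum_i\wbar(Z_i)y_i$. Their second moments average to
$16n\varepsilon^2\Lambda$. Their pairwise covariances are nonpositive, because
the replacement signs are independent and centered and the indices are drawn
without replacement. On $G$, the variance of $L$ is therefore at most
$336\varepsilon^2$, and
\[
  \PP_y\{|L-T(y)|>55\varepsilon\}\le336/3025<1/6 .
\]
It follows that $\PP_y\{|\Vhat-T(y)|\le100\varepsilon\}>1/2$, and so
$|\med(y)-T(y)|\le100\varepsilon$ for every $y$. The vector $(\wbar(Z_i))_i$ is
feasible in the last step of the algorithm, so $u$ also has objective value at
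most $100\varepsilon$. Choosing $y_i$ to be the sign of $u_i-\wbar(Z_i)$ gives
\begin{equation}
\label{eq:insample}
  \frac1N\sum_{i=1}^N|u_i-\wbar(Z_i)|\le400\varepsilon\qquad\text{on }G .
\end{equation}

\emph{Step 4: recovery at the query.}
The set of minimizers is compact and convex, so its element of least norm is
unique. Permuting $Z_1,\ldots,Z_N$ therefore permutes $u$, and it leaves $G$
unchanged. By exchangeability and \eqref{eq:insample},
$\E[\1_G|\widehat g(Z_N)-\wbar(Z_N)|]\le400\varepsilon$.

Changing $Z_N$ changes $\Gamma$ by at most $n/N$, the probability that index
$N$ is drawn. Since $\wbar\le4n\varepsilon$, it changes $\Lambda$ by at most
$n/(2N)$. As $n/N\le1/30$, the event
\[
  G'=\{\E(\Gamma\mid\sD)\le0.3,\ \E(\Lambda\mid\sD)\le20\}
\]
is contained in $G$. It depends only on $\sD$, so
$\E[\1_{G'}\|\widehat g-\wbar\|_{L^1(\rho)}]\le400\varepsilon$. Three
applications of Markov's inequality give
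\[
  \PP\{\|\widehat g-\wbar\|_{L^1(\rho)}>4000\varepsilon\}
  \le\frac1{12}+\frac1{20}+\frac1{10}<\frac14 .
\]
Outside this event,
$\ell_M(\widehat g)\le4000\varepsilon+\ell_M(\wbar)\le4004\varepsilon$.

The algorithm uses fewer than $2N$ transitions and $m$ copies of $U$. For a
general evaluator, we apply it to the regular $(37n,\varepsilon)$-evaluator,
whose auxiliary input consists of $37$ copies of $U$. This proves the precise
statement with $C_0=4004$ and $K=2(37\cdot3400)^2$. Letting
$\varepsilon\downarrow\eval(n)$ gives \eqref{eq:square}.

\emph{Step 5: the converse.}
Since $\eval\le1$, we may take $\erat(n)<\eta\le1$. Fit a ratio estimator with
error $\eta$ and clip it to $[0,C]$, which does not increase $\ell_M$. Average
$\widehat g(Z_i)Y_i$ over $n$ new pairs. When $\ell_M(\widehat g)\le\eta$, the
bias is at most $\eta$ and the variance is at most
$C\rho(\widehat g)/n\le2C/n$. The error thus exceeds $\eta+7\sqrt{C/n}$ with
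probability at most $1/4+2/49<0.3$. The median of three independent repetitions
fails with probability at most $0.216$. This proves \eqref{eq:is}.
\end{proof}

\subsection{Lower bounds and sharpness}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Under $M_w$, the reward-free data consist of $N$ draws from $\nu$ and $2N$
draws from $w\nu$, all independent. Since
$D_{\rm KL}(w\nu\|w'\nu)\le\int(w-w')^2/w'\,\dd\nu\le2\delta^2$, the data laws
have pairwise divergence at most $4N\delta^2$. As $w\ge1/2$, the function
$x\mapsto\int\widehat g(x,s')\,\nu(\dd s')$ is within
$2\ell_{M_w}(\widehat g)$ of $w$ in $L^1(\nu)$. It therefore identifies $w$
whenever $\ell_{M_w}(\widehat g)<\eta/4$. By Fano's inequality, identification
fails with probability at least $1/2$ for some $w$. Hence
$\erat(N)\ge\eta/4$, and \eqref{eq:square} gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
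Fix a nonzero Lipschitz function $\phi$ on $\mathbb R$, supported in $[0,1]$,
with integral zero. For a small constant $c>0$ and $\theta\in\{-1,1\}^k$, the
densities $1+ck^{-\alpha}\sum_{j=1}^k\theta_j\phi(kx-j+1)$ belong to the class.
The Varshamov--Gilbert bound gives a subset $\sW_0$ with $\log|\sW_0|\ge k/8$
and $\eta\asymp\delta\asymp k^{-\alpha}$. Taking $k$ to be a large multiple of
$N^{1/(2\alpha+1)}$ in Corollary~\ref{cor:entropy} proves both lower bounds.

For the upper bound, let $\widehat w$ be the histogram density of the $n$
initial states on $k$ equal cells, and set
$\Vhat=n^{-1}\sum_i\widehat w(X_i)Y_i$. Its bias is at most
$\|w-\E\widehat w\|_{L^1(\nu)}\le k^{-\alpha}$. Its conditional mean given the
initial states is an average of $n$ independent variables in $[-1,1]$, and so
has variance at most $1/n$. Its expected conditional variance is at most
$n^{-1}\E\int\widehat w^2\,\dd\nu\le(2+k/n)/n$. The mean squared error is thus
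at most $k^{-2\alpha}+3/n+k/n^2$. Taking $k=\lceil n^{2/(2\alpha+1)}\rceil$ and
using $\alpha\le1/2$ bounds $\eval(n)$. The upper bound on $\erat$ follows from
Corollary~\ref{cor:rate}.
\end{proof}

\section{Realizability proofs}
\label{app:real}

\subsection{Unrestricted rewards}

Under Condition~\ref{ass:doeblin}, $\rho\ge\kappa\,\nu\otimes\lambda_M$. Hence,
for any functions $g$ on $\sZ$ and $h$ on $\sX$,
\begin{equation}
\label{eq:slice}
  \min_{s\in\sS}\|g(\cdot,s)-h\|_{L^1(\nu)}
  \le\kappa^{-1}\|g-h\|_{L^1(\rho)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $\mathcal G$ be the set of all possible outputs of the deterministic
estimator in Theorem~\ref{thm:square}. That estimator has at most
$|\sZ|^{Kn^2}(|\sS|^n2^b)^{Kn}$ possible inputs. For each $M$, it returns a
function with $\ell_M\le C_0\varepsilon$ with positive probability, so
$\mathcal G$ contains one. Under Condition~\ref{ass:doeblin}, take
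$\sW=\{g(\cdot,s):g\in\mathcal G,\ s\in\sS\}$ and apply \eqref{eq:slice} with
$h=\omega$. The stated cardinality bound absorbs the additional factor $|\sS|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tour}]
Each empirical residual is an average of $N$ independent terms in
$[-3\tau,3\tau]$. By Hoeffding's inequality, with probability at least $9/10$,
all $|\sW|^3$ of them are within
$\Delta=3\tau\{2\log(20|\sW|^3)/N\}^{1/2}$ of their means. Let $w^\circ$
minimize $\ell_M$ over $\sW$, with value $\eta$. By \eqref{eq:bal},
$|\Bal(w^\circ,f)|\le2\eta$ whenever $|f|\le1$. For
$f=\sign(\widehat w-w^\circ)$, the choice of $\widehat w$ then gives
$|\Bal(\widehat w,f)|\le2\eta+2\Delta$. Since $|P_\pi f|\le1$,
\[
  (1-\gamma)\|\widehat w-w^\circ\|_{L^1(\nu)}
  \le\int(f-\gamma P_\pi f)(\widehat w-w^\circ)\,\dd\nu
  =\Bal(\widehat w,f)-\Bal(w^\circ,f)\le4\eta+2\Delta .
\]
The triangle inequality completes the proof.
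\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Statement (a) is a special case of (b). Theorem~\ref{thm:nec}, applied at
accuracy $\kappa\varepsilon/C_0$, shows that (b) implies (c).
Proposition~\ref{prop:tour}, applied to a class with accuracy
$(1-\gamma)\varepsilon/10$, shows that (c) implies (d). Given (d), fit the ratio
to accuracy $\varepsilon/2$ and reweight polynomially many new rewards. The
envelope is polynomial, so the error exceeds $\varepsilon$ with probability at
most $0.3$. A median of three repetitions gives (a).
\end{proof}

\subsection{Value classes}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
We may assume that the estimator $\Vhat$ takes values in $[-1,1]$ and shuffles
the logged pairs before use. For $z\in\sZ^n$ and $t\in[-1,1]^n$, let
$A(z,U;t)$ be its expected output when the labels are independent signs with
means $t_1,\ldots,t_n$. This function is affine in each $t_j$. Its partial
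derivative $\partial_jA$ lies in $[-1,1]$ and does not depend on $t_j$.

Let $\mathcal G$ consist of all averages of $n$ functions of the form
\begin{equation}
\label{eq:atom}
  z\longmapsto n\,\partial_1A\bigl((z,z_2,\ldots,z_n),U;t_2,\ldots,t_n\bigr),
  \qquad z_j\in\sZ,\quad U\in\sS^n,\quad t_j=\pm\tfrac12 .
\end{equation}
Set $\sW=\{g(\cdot,s):g\in\mathcal G,\ s\in\sS\}$. This class does not depend on
$M$, its elements take values in $[-n,n]$, and
$|\sW|\le|\sS|(2|\sZ|^2)^{n^2}\le|\sZ|^{4n^2}$. Now fix $M\in\fM$.

\emph{Step 1: a reward at which the bias has a small derivative.}
This step is the finite-dimensional case of the variational principle of
\citet{ekeland}. The set $\sR=\{r\in[-1,1]^{\sZ}:Q_r\in\sF\}$ is compact, convex,
and symmetric. It is therefore the unit ball of a norm $\|\cdot\|_{\sR}$ on its
span, and this norm dominates the sup norm. The bias
\[
  \Phi(r)=\E A\bigl(Z,U;r(Z_1),\ldots,r(Z_n)\bigr)-V(r)
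\]
is a polynomial in $r$, and $|\Phi|\le\varepsilon$ on $\sR$. Let $r^\star$
minimize $\Phi(r)+4\varepsilon\|r\|_{\sR}$ over $\sR$. Comparison with $r=0$
gives $\|r^\star\|_{\sR}\le1/2$. Hence $r^\star+\alpha r\in\sR$ for $r\in\sR$ and
$|\alpha|\le1/2$, and minimality gives
$\Phi(r^\star+\alpha r)-\Phi(r^\star)\ge-4\varepsilon|\alpha|$. The derivative
of $\Phi$ at $r^\star$ in any direction $r\in\sR$ is therefore at most
$4\varepsilon$ in absolute value.

Given $Z_1,\ldots,Z_n$, draw independent $T_j\in\{-\frac12,\frac12\}$ with means
$r^\star(Z_j)$. Let $G$ be the random function \eqref{eq:atom} determined by
$(Z_j,T_j)_{j\ge2}$ and $U$, and put $g^\star=\E G$. By symmetry and
multilinearity of $A$, the derivative above equals $\rho(g^\star r)-V(r)$. Thus
\begin{equation}
\label{eq:grad}
  |\rho(g^\star r)-V(r)|\le4\varepsilon,\qquad r\in\sR .
\end{equation}

\emph{Step 2: approximation within $\mathcal G$.}
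Given $(Z,U,T)$, draw independent signs $Y_j$ with means $T_j$. The variables
$(Y_j-T_j)/\sqrt{3/4}$ are conditionally orthonormal, and the inner product of
the $j$th with $\Vhat-V(r^\star)$ is $\sqrt{3/4}\,\partial_jA(Z,U;T)$. The pairs
$(Z_j,Y_j)$ have joint law $\rho_{r^\star}^{\,n}$. Bessel's inequality therefore
gives
\[
  \frac34\sum_{j=1}^n\E\{\partial_jA(Z,U;T)\}^2
  \le\E\{\Vhat-V(r^\star)\}^2\le\varepsilon^2 .
\]
By symmetry, $\E\|G\|_{L^2(\rho)}^2\le4n\varepsilon^2/3$. An average of $n$
independent copies of $G$ thus has expected squared $L^2(\rho)$ distance at most
$4\varepsilon^2/3$ from $g^\star$. So some $g\in\mathcal G$ is within
$2\varepsilon$ of $g^\star$ in $L^1(\rho)$, and \eqref{eq:grad} yields
\begin{equation}
\label{eq:gbal}
  |\rho(gr)-V(r)|\le6\varepsilon,\qquad r\in\sR .
\end{equation}

\emph{Step 3: removing the successor.}
Write $\bar g(x)=\sum_{s'}g(x,s')P(s'\mid x)$, and use the same notation for
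other functions on $\sZ$. Let $h=\sign(g-\bar g)$ and $r=(h-\bar h)/2$. Then
$|r|\le1$ and $\bar r=0$, so $Q_r=0$, $r\in\sR$, and $V(r)=0$. Since
$\rho(gr)=\frac12\|g-\bar g\|_{L^1(\rho)}$, inequality \eqref{eq:gbal} gives
$\|g-\bar g\|_{L^1(\rho)}\le12\varepsilon$. By \eqref{eq:slice}, some
$w=g(\cdot,s)\in\sW$ satisfies $\|w-g\|_{L^1(\rho)}\le24\varepsilon/\kappa$.
Hence $|\rho(wr)-V(r)|\le30\varepsilon/\kappa$ for all $r\in\sR$.

For $f\in\sF$, the reward $r(x,s')=\frac{1-\gamma}2\{f(x)-\gamma\pi f(s')\}$ is
bounded by one and has $Q_r=\frac{1-\gamma}2f\in\sF$. For this reward,
$\rho(wr)-V(r)=\frac{1-\gamma}2\Bal(w,f)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Suppose evaluation has polynomial sample complexity. The median of
$O(\log(2/\varepsilon))$ independent runs, clipped to $[-1,1]$, has root mean
squared error at most $2\varepsilon$. Theorem~\ref{thm:value} then supplies the
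classes, after rescaling $\varepsilon$ by a polynomial factor.

Conversely, let $\sW$ be such a class, with envelope $\tau\ge1$. The map
$f\mapsto\Bal(w,f)$ is $3\tau$-Lipschitz in the sup norm. Choose
$\widehat w\in\sW$ to minimize the largest $|\widehat\Bal(w,f)|$ over a minimal
$(\varepsilon/\tau)$-net of $\sF_t$. By Hoeffding's inequality and a union
bound, polynomially many samples ensure
$\max_{f\in\sF_t}|\Bal(\widehat w,f)|\le5\varepsilon$ with probability at least
$9/10$. The Bellman equation gives
$\rho(\widehat wr)-V(r)=\Bal(\widehat w,Q_r)$. Reweighting polynomially many new
rewards by $\widehat w$ therefore estimates $V(r)$ to within $6\varepsilon$ with
probability at least $3/4$.
\end{proof}

\end{document}
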